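# The Limits of Studentization for Coverage Error in Local Polynomial Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurate two-sided local polynomial confidence intervals can be made through the standard error alone. The point estimator and the Gaussian critical values are kept, and one standard error must serve every confidence level. The regression function is $\beta$-Hölder, the polynomial degree is at least $\beta-1$, and the errors have bounded conditional densities. With the sandwich standard error, the coverage error has terms of orders $(nh)^{-1}$, $h^\beta$ and $nh^{1+2\beta}$, and the best rate is $n^{-\beta/(\beta+1)}$. For the triangular and Epanechnikov kernels, under $q>4$ moments, we construct a standard error from the local residuals that replaces the first term by $(nh)^{-\gamma}$ for any $\gamma<q/2-1$. Up to logarithms, no $\sqrt{nh}$-consistent standard error reduces the other two terms, and no standard error of any kind has worst-case coverage error below $n^{-\beta}$. When all moments are bounded, the optimal rate is $n^{-\beta+o(1)}$. For the uniform kernel, in contrast, no function of the design and the local residuals improves on $n^{-\beta/(\beta+1)}$.

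## 1. Introduction

Consider a random sample of size $n$ from the model
$$
Y=\mu(X)+\varepsilon,\qquad \mathbb E[\varepsilon\mid X]=0,\qquad \mathbb E[\varepsilon^2\mid X]=v(X),
$$
where $\mu$ is $\beta$-Hölder. The target is $\theta=\mu^{(\nu)}(0)$, at an interior or boundary point. Let $\hat\theta$ be the local polynomial estimator with degree $p\ge\beta-1$, kernel $K$ and bandwidth $h$, and put $N=nh$. An empirical study usually reports $\hat\theta$ and a standard error $\hat\vartheta$. Readers then form intervals and $p$-values by treating
$$
T=(\hat\theta-\theta)/\hat\vartheta
$$
as standard Gaussian.

Calonico, Cattaneo and Farrell [4], extending [3], expanded the distribution of $T$ uniformly over data generating processes. For the fixed-$n$ sandwich standard error, their expansion gives two-sided coverage error of order
$$
N^{-1}+h^\beta+Nh^{2\beta}.\tag{1}
$$
The three terms come from non-normality and variance estimation, from the product of bias and skewness, and from squared bias. Optimizing $h$ gives $n^{-\beta/(\beta+1)}$. Using the criterion of Hall and Jing [9], they show that this rate is minimax within a class of Wald intervals. Their supplement further argues that a different standard error can slow the rate but cannot speed it up.

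We determine what a different standard error can achieve. There are three results.

1. **The first term of (1) can be removed.** Suppose the errors have bounded conditional densities and $q>4$ moments. If $K$ vanishes at the edge of its support, a nonrandomized function of the local residuals reduces $N^{-1}$ to $N^{-\gamma}$, for any $\gamma<q/2-1$ and at all levels at once (Theorem 1). On the class of [4], this improves the rate to $n^{-3\beta/(\beta+3)}$. For $\beta=2$ that is $n^{-6/5}$ in place of $n^{-2/3}$.

2. **The other two terms cannot.** Up to logarithms, they remain for every $\sqrt N$-consistent standard error. Moreover, no statistic used as a standard error, at any bandwidth, has coverage error below $n^{-\beta}$, again up to logarithms (Theorem 2). This exponent is attained when all moments are bounded.

3. **For the uniform kernel, the first term cannot be removed using local residuals.** There the rate of [4] is optimal among all such standard errors, even if only two confidence levels are of interest (Theorem 3). For the monotone polynomial kernels we consider, the dividing line is whether $K(0)/K(1)$ exceeds the largest variance ratio that the model allows.

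Edgeworth terms can of course be removed by changing critical values, through analytic inversion [8] or bootstrap iteration [10], or by transforming the test statistic [6]. Our recursion follows that tradition. Those corrections depend on the level or on the hypothesized value, whereas a standard error may depend on neither. We replace the hypothesized value by a residual contrast of the kind used by Hausman [11], and apply the classical unbiased estimator of a polynomial in a Gaussian mean [15]. The nearest construction we know is the $tF$ procedure [14], which multiplies an instrumental variables standard error by a level-specific function of the first-stage statistic.

On the side of lower bounds, Kauermann and Carroll [13] related undercoverage to the variability of the sandwich estimator. Theorem 3 turns that effect into a bound over all local residual-based standard errors. Jirak and Wu [12, Proposition 9.1], building on a result of Cai, Lu and Zhang described there, give a lower bound over all denominators for a dependent sample mean. Their obstruction is an unknown long-run variance. The obstruction in Theorem 2 is present even when the error law is known. Other work on local polynomial intervals changes the centering [5] or uses bias-aware critical values [1].

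Section 2 gives the setting. Section 3 states the bounds and describes the construction, Section 4 derives the minimax rates, and Section 5 concludes. An appendix defines the correction terms, and the supplement contains the proofs.

## 2. Model Assumptions and Standard Errors

Let $\mathcal X=[-1,1]$ in the interior case. In the boundary case, let $\mathcal X=[0,1]$ and $X\ge0$. Fix integers $p$ and $\nu$ with $0\le\nu<\beta\le p+1$, and let $S=\lceil\beta\rceil-1$. We write $G$ for a standard Gaussian variable, $\phi$ for its density, and $H(z)=\mathbb P[|G|\le z]$.

**Assumption 1.** For $4<q<\infty$, $\mathscr F_q$ is the set of laws $F$ for which the following hold on $\mathcal X$.

(a) $X$ has a continuous density $f$ with values in $[\underline f,\bar f]\subset(0,\infty)$. The function $v$ is continuous with values in $[\underline v,\bar v]$, where $0<\underline v<\bar v$.

(b) Given $X=x$, the error $\varepsilon$ has a density bounded by $B_0$, and $\mathbb E[|\varepsilon|^q\mid X=x]\le B_q$.

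(c) $|\mu|\le L$ and $|\mu^{(S)}(x)-\mu^{(S)}(x')|\le L|x-x'|^{\beta-S}$.

The class $\mathscr F_\infty$ imposes (b) for every $q$. The constants admit at least one design density and satisfy $L>0$, $B_0\ge(2\pi\underline v)^{-1/2}$ and $B_q\ge\bar v^{q/2}\mathbb E(|G|+1)^q$.

The last sentence ensures that Gaussian errors and bounded perturbations of them are allowed. After rescaling $X$, the class of [4] is contained in some $\mathscr F_q$ with $q>8$.

**Assumption 2.** The kernel $K$ is even, positive on $(-1,1)$, and zero outside $[-1,1]$. On $[0,1]$ it equals a nonincreasing polynomial. The bandwidth is nonrandom, with $h\to0$ and $N\to\infty$.

The uniform, triangular and Epanechnikov kernels qualify. With $U_i=X_i/h$ and $r(u)=(1,u,\dots,u^p)'$, let
$$
\hat\alpha=\arg\min_\alpha\sum_iK(U_i)\{Y_i-r(U_i)'\alpha\}^2,\qquad
\hat\theta=\nu!\,h^{-\nu}e_\nu'\hat\alpha,\qquad
\hat\varepsilon_i=Y_i-r(U_i)'\hat\alpha .
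$$
Here $e_\nu$ selects the coefficient of $u^\nu$. This covers robust bias correction of a degree $p-1$ fit with equal bandwidths. All probabilities are conditional on $\hat\alpha$ being unique, which fails with probability $O(e^{-cN})$.

A *standard error* is any positive measurable function of the sample and of independent randomization. Let $\mathscr S$ be the class of all standard errors. For $\lambda\ge1$, let $\mathscr S_\lambda$ contain those that use the responses only through the residuals $\hat\varepsilon_i$ with $|U_i|\le\lambda$. The sandwich estimators HC0–HC3 belong to $\mathscr S_1$.

Let $\vartheta^2=\mathbb V[\hat\theta\mid X_1,\dots,X_n]$ and $V=\hat\vartheta/\vartheta$. We measure coverage error and estimation error by
$$
\mathcal E=\sup_{F\in\mathscr F_q}\sup_{z>0}\big|\mathbb P_F[|T|\le z]-H(z)\big|,\qquad
\varsigma^2=\sup_{F\in\mathscr F_q}\mathbb E_F\min\{1,(V-1)^2\}.
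$$
Thus $\mathcal E$ is also the worst-case Kolmogorov distance between the two-sided $p$-value and the uniform law. We call $\hat\vartheta$ *$\sqrt N$-consistent* if $\varsigma^2=O(1/N)$.

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ or $F$, and inequalities are asserted for large $n$.

## 3. Uniform Coverage Error Bounds

Assumptions 1 and 2 are in force, with $4<q\le\infty$.

**Theorem 1.** *Let $0<\gamma<q/2-1$, and suppose that*
$$
\lambda>1,\qquad\text{or}\qquad \lambda=1\ \text{ and }\ \underline vK(0)>\bar vK(1).\tag{2}
$$
*There is a nonrandomized $\hat\vartheta\in\mathscr S_\lambda$ such that, whenever $Nh^{2\beta}\to0$, it is $\sqrt N$-consistent and*
$$
\mathcal E=O\big(N^{-\gamma}+h^\beta+Nh^{2\beta}\big).
$$

If $K(1)=0$, condition (2) holds with $\lambda=1$ for all variance bounds. At a given bandwidth, the correction leaves interval length unchanged to first order.

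**Theorem 2.** *For any $\hat\vartheta\in\mathscr S$, put $h_*=\min\{h,(n\varsigma^2\log^2n)^{-1}\}$. Then*
$$
\mathcal E\ge\frac{c}{\log n}\min\{1,\ h_*^\beta+Nh_*^{2\beta}\}.
$$
*In particular, every standard error has $\mathcal E\ge c\,n^{-\beta}(\log n)^{-2\beta-1}$. Every $\sqrt N$-consistent one has*
$$
\mathcal E\ge c\min\{1,\ h^\beta+Nh^{2\beta}\}(\log n)^{-4\beta-1}.
$$

**Theorem 3.** *Suppose $\underline vK(0)<\bar vK(1)$, as holds for the uniform kernel. Then every $\hat\vartheta\in\mathscr S_1$ has*
$$
\mathcal E\ge c\big(N^{-1}+\min\{1,Nh^{2\beta}\}\big)\ge c\,n^{-\beta/(\beta+1)}.
$$
*This remains true if $z$ ranges over any two fixed distinct positive values.*

### 3.1. Construction Details

The $N^{-1}$ term of (1) could be removed by multiplying the standard error by $1+D(T)/N$, for a suitable even polynomial $D$. This is infeasible because $T$ involves $\theta$. Suppose, however, that the residuals yield a statistic $R$ which in the limit equals $T$ plus independent Gaussian noise. Then $D(T)$ has a conditionally unbiased estimator that is a polynomial in $R$, and this estimator works equally well. Condition (2) guarantees that such an $R$ exists throughout the model.

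Let $\mathcal U=\lambda\mathcal X$, and label the observations with $U_i\in\mathcal U$ as $1,\dots,m$. For a fixed $\delta\in(0,1/2)$, put
$$
\rho=m^{-\delta},\qquad \tau=m^{1/2-\delta},\qquad \iota=1/\tau,\qquad\text{so that}\quad \rho\iota=m^{-1/2}.
$$
Let $\mathcal G$ consist of the functions $u^j\mathbb 1_I(u)$, where $j\ge0$ and $I$ is one of the intervals into which $-1,0,1$ cut $\mathcal U$. Its span contains $K$ and is closed under products.

For a law of $(U,Y)$ on $\mathcal U\times\mathbb R$, set
$$
M_{g,l}=\tau^{-(l-2)_+}\mathbb E[g(U)Y^l],\qquad g\in\mathcal G,\quad l\ge0 .
$$
Let $M$ collect the coordinates with $l\ne1$. Only finitely many are ever used. Let $\hat M$ be the same vector computed from the empirical law of $(U_i,\hat\varepsilon_i)_{i\le m}$.

The following are functions of the coordinates with $l\in\{0,2\}$:
$$
\Gamma=\mathbb E[Krr'],\qquad \ell(u)=\nu!\,e_\nu'\Gamma^{-1}r(u)K(u),\qquad \sigma^2=\mathbb E[\ell^2Y^2],
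$$
$$
\psi_j(u)=u^j-\mathbb E[U^jr']\Gamma^{-1}r(u)K(u),\qquad a_j=\mathbb E[\psi_j\ell Y^2],\qquad 0\le j\le d.
$$
The integer $d$ is supplied by Lemma S.1. Let $\mathcal O$ be the open set of $M$ where $\Gamma$ is positive definite, $\sigma^2>0$ and $a\neq0$. On $\mathcal O$ define
$$
\psi=\sigma|a|^{-2}\sum_ja_j\psi_j,\qquad \omega^2=\mathbb E[\psi^2Y^2]-1 .
$$
Then $\mathbb E[\psi\ell Y^2]/\sigma=1$. With hats denoting evaluation at $\hat M$, set
$$
R=\frac1{\sqrt m}\sum_{i\le m}\hat\psi(U_i)Y_i=\frac{\hat\sigma}{|\hat a|^2\sqrt m}\sum_{j\le d}\hat a_j\sum_{i\le m}U_i^j\hat\varepsilon_i ,
$$
$$
\hat\vartheta_k=\frac{\hat\sigma}{h^\nu\sqrt m}\exp\Big\{\sum_{j=1}^k\rho^{2j}Q_j(R;\hat M,\iota)\Big\}.\tag{3}
$$
The even polynomials $Q_j$ are defined in the Appendix. The estimator $\hat\vartheta_0$ is HC0, with a zero value replaced by one. We use it in place of (3) if $\hat M\notin\mathcal O$. Theorem 1 holds for $\hat\vartheta_k$ with $\delta$ small and $k$ large.

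### 3.2. Lower Bound Details

Theorem 2 rests on the identity
$$
\mathbb E\log|T|=\mathbb E\log|\hat\theta-\theta|-\mathbb E\log\hat\vartheta ,
$$
which separates the numerator from the denominator whatever their dependence. Accurate coverage at all levels fixes the left side. With skewed errors, a small bias changes the first term on the right linearly. If that bias comes from a narrow bump in $\mu$, the standard error cannot respond enough to compensate.

Under the condition of Theorem 3, the model contains a variance function for which $\hat\theta$ is generalized least squares. With Gaussian errors it is then independent of the local residuals, so no statistic like $R$ exists.

## 4. Minimax Coverage Error Decay Rates

For a class $\mathscr C$ of standard errors, let $\gamma_\star(\mathscr C)$ be the supremum of those $\gamma$ for which some bandwidth sequence and some $\hat\vartheta\in\mathscr C$ give $\mathcal E=O(n^{-\gamma})$.

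**Corollary 1.** *Let Assumptions 1 and 2 hold.*

*(i) If $q=\infty$, then $\gamma_\star(\mathscr S)=\gamma_\star(\mathscr S_\lambda)=\beta$ for every $\lambda>1$, and*
$$
\gamma_\star(\mathscr S_1)=\begin{cases}\beta&\text{if }\ \underline vK(0)>\bar vK(1),\\ \beta/(\beta+1)&\text{if }\ \underline vK(0)<\bar vK(1).\end{cases}
$$

*(ii) If $4<q<\infty$ and (2) holds, then*
$$
\frac{\beta}{\beta+1}<\frac{\beta(q-2)}{2\beta+q-2}\le\gamma_\star(\mathscr S_\lambda)\le\gamma_\star(\mathscr S)\le\beta .
$$
*If also $q>8$, then $\mathcal E=O(n^{-3\beta/(\beta+3)})$ is attained.*

These exponents are the same for all $\nu$, and for interior and boundary points. They do not contradict Corollary 2 of [4], whose class does not contain (3). They show that its rate extends to all local residual-based standard errors for the uniform kernel, and does not for the triangular or Epanechnikov kernel.

As in [4], the criterion ignores length. The faster rates use smaller bandwidths and therefore longer intervals. For $\nu\ge1$, those intervals need not shrink.

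## 5. Conclusion

Under (2), with all moments bounded, a $\sqrt N$-consistent standard error can reduce the first term of (1) to any power of $1/N$. It cannot reduce the other two by more than logarithmic factors. Over all standard errors and bandwidths, the optimal exponent is $\beta$.

We have not determined the exact exponent for finite $q$ under (2), the logarithmic factors, or the case $\underline vK(0)=\bar vK(1)$ in $\mathscr S_1$. The construction is asymptotic, and we make no claim about its finite-sample performance.

## Appendix: Terms of the Corrected Standard Error

Let $(U_i,Y_i)_{i\le m}$ be i.i.d. with bounded support. Define
$$
b_g=\sqrt m\,\mathbb E[gY],\qquad
\xi_{g,l}=\frac{1}{\sqrt m\,\tau^{(l-1)_+}}\sum_{i\le m}\big\{g(U_i)Y_i^l-\mathbb E[gY^l]\big\}.
$$
Let $\eta(g)=\xi_{g,1}+b_g$, extended linearly in $g$. We express everything through $(\xi,b,\rho,M,\iota)$ and then treat these as free variables. Call a polynomial *admissible* if its coefficients are smooth functions of $(M,\iota)\in\mathcal O\times\mathbb R$.

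**The statistic.** The sample version of $M_{g,l}$ is
$$
M_{g,0}+\rho\iota\,\xi_{g,0}\ \ (l=0),\qquad \rho\iota\,\eta(g)\ \ (l=1),\qquad M_{g,l}+\rho\,\xi_{g,l}\ \ (l\ge2).
$$
Also $\hat\alpha=\rho\iota\,\hat\Gamma^{-1}\eta(Kr)$. By the binomial theorem, $\hat M$ differs from the sample moments by a polynomial in those moments, $\iota$ and $\hat\alpha$, and this polynomial vanishes at $\hat\alpha=0$. Hence:

> (M) $\hat M$ is a smooth function of $(M,\iota,\rho\xi,\rho b)$ for small $\rho\xi$ and $\rho b$. It equals $M$ if $\rho=0$. It also equals $M$ if $\iota=0$ and $\xi_{g,l}=0$ for all $l\ge2$.

Suppose $Q_1,\dots,Q_k$ are even and admissible. Taylor expansion in $\rho$ gives the formal series
$$
T_k:=\frac{\hat\theta}{\hat\vartheta_k}=\frac{\eta(\hat\ell)}{\hat\sigma}\exp\Big\{-\sum_{j=1}^k\rho^{2j}Q_j\big(\eta(\hat\psi);\hat M,\iota\big)\Big\}\sim\sum_{j\ge0}\rho^j\Pi_j(\xi,b),\tag{A.1}
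$$
with admissible $\Pi_j$. The leading term is $\Pi_0=\eta(\ell)/\sigma=Z+b_0$, where $Z=\mathbf z'\xi$ and $b_0$ is linear in $b$. Reversing the signs of $(\xi,b,\rho)$ reverses the sign of $T_k$. Therefore $\Pi_j(-\xi,-b)=(-1)^{j+1}\Pi_j(\xi,b)$.

**The cumulants.** For $j\ge2$, the joint cumulant of $\xi_{g_1,l_1},\dots,\xi_{g_j,l_j}$ is
$$
\rho^{j-2}\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\ \iota^{e(\pi)}\prod_{B\in\pi}M_{g_B,l_B}.\tag{A.2}
$$
The sum is over partitions of $\{1,\dots,j\}$, with $g_B=\prod_{i\in B}g_i$, $l_B=\sum_{i\in B}l_i$, and
$$
e(\pi)=j-2+\sum_i(l_i-1)_+-\sum_{B\in\pi}(l_B-2)_+ .
$$
We have $e(\pi)\ge0$, because $j+\sum_i(l_i-1)_+\ge\max\{2,\sum_i l_i\}$ and $\sum_B(l_B-2)_+\le(\sum_i l_i-2)_+$.

After substituting $M_{g,1}=\rho\iota b_g$, the cumulant generating function is a formal series $\mathcal K(s)=\sum_j\rho^j\mathcal K_j(s,b)$ with admissible terms. They satisfy $\mathcal K_j(-s,-b)=(-1)^j\mathcal K_j(s,b)$. The leading term is $\mathcal K_0=s'\Sigma s/2$, where $\Sigma$ does not depend on $b$ and $\mathbf z'\Sigma\mathbf z=1$.

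**The recursion.** Define admissible polynomials $P_j$ by
$$
\exp\Big\{it\sum_{j\ge1}\rho^j\Pi_j(\partial_s,b)\Big\}e^{\mathcal K(s)}\Big|_{s=it\mathbf z}=e^{-t^2/2}\sum_{j\ge0}\rho^jP_j(it,b),\tag{A.3}
$$
and put
$$
C_j(z,b)=\int_{-z}^zP_j(-\partial_x,b)\,\phi(x-b_0)\,dx .
$$
Here $P_0=1$, and $P_j(0,b)=0$ for $j\ge1$. The two sign rules give $P_j(-x,-b)=(-1)^jP_j(x,b)$. Consequently $C_j(z,0)=0$ for odd $j$, while for $j\ge1$
$$
C_{2j}(z,0)=2z\phi(z)D_j(z)
$$
with $D_j$ even and admissible. Using $D_{k+1}$ computed from $T_k$, define
$$
Q_{k+1}=-\exp\{-\omega^2\partial^2/2\}\,D_{k+1}.\tag{A.4}
$$
The exponential series terminates, so $Q_{k+1}$ is even and admissible. The recursion starts at $k=0$.

## Supplement: Proofs

### S.1. Proof of Theorem 1

The proof has three steps. Step (I) reduces to a bounded i.i.d. sample, Step (II) bounds the coverage error, and Step (III) proves $\sqrt N$-consistency. The lemmas are proved in Section S.5.

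We may take $q$ finite. Choose $\delta$ so that $m\tau^{-q}\le m^{-\max\{\gamma,1\}}$, and then choose $k$ with $(2k+2)\delta\ge\gamma$.

**Step (I).** Subtracting the degree-$S$ Taylor polynomial of $\mu$ from the responses changes neither $\hat\theta-\theta$ nor the residuals. We may therefore assume that $\theta=0$, $T=T_k$, and $|\mu(hu)|\le Ch^\beta$ on $\mathcal U$.

Condition on $m$, with $cN\le m\le CN$, and on $\max_{i\le m}|Y_i|\le\tau$. The discarded events have probability $O(e^{-cN}+N^{-\max\{\gamma,1\}})$. The local observations are now i.i.d., with a bounded joint density, $|Y|\le\tau$ and $\mathbb E|Y|^q\le C$. Hence
$$
|b|\le C\sqrt m\,(h^\beta+\tau^{1-q})\le C(\sqrt Nh^\beta+N^{-\gamma})\to0,\qquad |M_{g,l}|\le C\iota\quad(l\ge3).\tag{S.1}
$$
The coordinates with $l\in\{0,2\}$ are uniformly within $o(1)$ of the compact set in Lemma S.1. So $(M,\iota)$ lies in a fixed compact subset of $\mathcal O\times\mathbb R$. By Lemma S.2, for some fixed $J$,
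$$
\mathbb P[|T_k|\le z]=\sum_{j\le J}\rho^jC_j(z,b)+O(m^{-\gamma})\qquad\text{uniformly in }z.\tag{S.2}
$$

**Step (II).** We establish two properties of the terms in (S.2).

*First, $C_j(z,0)=0$ for $1\le j\le2k+1$.* Passing from $T_{k-1}$ to $T_k$ leaves $\Pi_j$ and $P_j$ unchanged for $j<2k$. At $b=0$, it adds $-ZQ_k(R_0)$ to $\Pi_{2k}$, where $R_0=\eta(\psi)$. Under $\Sigma$,
$$
\mathbb V[Z]=\operatorname{Cov}(Z,R_0)=1,\qquad \mathbb V[R_0]=1+\omega^2 .
$$
The coefficient of $\rho^{2k}$ in (A.3) therefore changes by
$$
-it\,\mathbb E\big[G\,\bar Q(G)e^{itG}\big],\qquad \bar Q=\exp\{\omega^2\partial^2/2\}Q_k=-D_k .
$$
This identity is polynomial in $\omega^2$, so it holds on all of $\mathcal O$. The displayed expression is the Fourier transform of $(x\bar Q\phi)'$. Thus $C_{2k}(z,0)$ changes by $-2z\phi(z)D_k(z)$ and becomes zero. Induction on $k$ and the vanishing of the odd terms prove the claim.

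*Second, for $j\ge1$ the coefficients of $P_j$ and $Q_j$ are $O(\iota)$.* Call $(M,\iota)$ *Gaussian* if $\iota=0$ and $M_{g,l}=0$ for all $l\ge3$. At such a point, a nonzero term of (A.2) needs every $l_B\le2$ and $e(\pi)=0$. It is then a covariance with $l_1,l_2\le1$. Hence $\mathcal K=\mathcal K_0$, and $\mathcal K$ does not involve $s_{g,l}$ for $l\ge2$.

In (A.3) we may therefore set $\xi_{g,l}=0$ for $l\ge2$. By (M), this gives $\hat M=M$. If $Q_1,\dots,Q_k$ vanish at Gaussian points, then (A.1) reduces there to $Z+b_0$. So every $P_j$ with $j\ge1$ vanishes there, and so does $Q_{k+1}$. By induction this holds for all $k$.

By (S.1), the actual $(M,\iota)$ is within $O(\iota)$ of the Gaussian point that has the same coordinates for $l\in\{0,2\}$. The segment joining them stays in a compact subset of $\mathcal O\times\mathbb R$. Smoothness proves the claim.

It follows that, uniformly in $z$,
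$$
C_0(z,b)=H(z)+O(|b|^2),\qquad C_j(z,b)=C_j(z,0)+O(\iota|b|)\quad(j\ge1).
$$
Since $\rho\iota=m^{-1/2}$, (S.2) gives
$$
\mathbb P[|T_k|\le z]-H(z)=O\big(|b|^2+|b|m^{-1/2}+\rho^{2k+2}+m^{-\gamma}\big).
$$
By (S.1), this is $O(N^{-\gamma}+h^\beta+Nh^{2\beta})$.

**Step (III).** Restrict further to $|\xi|\le\log m$. By (S.6) below, the total discarded probability is $O(1/N)$. Norms in this step are $L^2$ norms on the retained event.

For $l\ge2$ we have $\mathbb E\xi_{g,l}^2\le C\tau^{2-2l}\tau^{2l-4}=C\iota^2$. Hence $\|\hat M-M\|=O(m^{-1/2})$. Because the $Q_j$ vanish at Gaussian points, the exponent in (3) has norm $O(\rho^2\iota\log^Cm)=o(m^{-1/2})$. The exponent is also uniformly $o(1)$.

Finally, $mh^{2\nu}\vartheta^2$ equals $\hat\sigma^2$ with $\hat M_{g,2}$ replaced by $m^{-1}\sum_ig(U_i)v(X_i)$. That average differs from $M_{g,2}$ in norm by $O(m^{-1/2}+h^{2\beta}+\tau^{2-q})=O(m^{-1/2})$. So $\|V-1\|=O(m^{-1/2})$. ∎

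**Remark S.1.** For $k=0$ the proof does not use $a\ne0$, and so does not need (2). Taking $\delta=\gamma/2$ shows that, on $\mathscr F_\infty$, HC0 satisfies the coverage bound of Theorem 1 for every $\gamma<1$ and every kernel in Assumption 2.

### S.2. Proof of Theorem 2

We construct two laws and compare $\mathbb E\log|T|$ under them.

Fix an admissible design density. Write $h^\nu\hat\theta=\sum_iw_iY_i$ and $m_0=\#\{i:|U_i|\le1\}$. Since $\sum_iw_iU_i^\nu=\nu!$, the Euclidean norm of the weights satisfies $|w|^2\ge1/m_0$.

Let $\ell_0=\nu!\,e_\nu'(\int_{\mathcal X}Krr')^{-1}rK$. Choose a continuous function $\mathsf s$ with $\int_{\mathcal X}\ell_0^3\mathsf s^3>0$ and $\mathsf s^2\le\min\{1,\bar v/\underline v-1\}$. Choose a variable $\zeta$ with $|\zeta|\le1$, $\mathbb E\zeta=0$ and $\mathbb E\zeta^3>0$. With $X$, $G$ and $\zeta$ independent, set
$$
\varepsilon=\sqrt{\underline v}\,\{G+\mathsf s(X/h)\zeta\}.
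$$
Let $\chi$ be smooth, with values in $[0,1]$, supported in $[-1,1]$, and equal to one on $[-1/2,1/2]$. For small constants $c_0$ and $c_1$, put
$$
h_1=c_0h_*,\qquad t=\min\{c_1h_1^\beta,\ N^{-1/2}\},\qquad \mu_1(x)=\frac{t}{\nu!}\Big(\frac xh\Big)^\nu\chi\Big(\frac x{h_1}\Big).\tag{S.3}
$$
Then $|\mu_1|\le t$, and its Hölder constant is at most $Cth_1^{-\beta}\le L$. The laws $F_0$ and $F_1$ with regression functions $0$ and $\mu_1$ therefore belong to $\mathscr F_q$.

Put $W=\sum_iw_i\varepsilon_i$ and $t'=t-\sum_iw_i\mu_1(X_i)$. Then $h^\nu(\hat\theta-\theta)$ equals $W$ under $F_0$ and $W-t'$ under $F_1$. For every design, $|t'|/|w|\le2t\sqrt{m_0}$.

Call the design *regular* if
$$
m_0\le CN,\qquad \max_i|w_i|\le C/N,\qquad \#\{i:|X_i|\le c_0h\}\le Cc_0N,\tag{S.4}
$$
and the conditional third cumulant $\kappa_3$ of $W$ is at least $cN^{-2}$. For bounded $g$ supported on $\mathcal X$, Bernstein's inequality puts $N^{-1}\sum_i g(U_i)$ within any fixed tolerance of $f(0)\int g$, except with probability exponentially small in $N$. Irregular designs therefore have exponentially small probability. On regular designs, $|w|^2\asymp1/N$, $\kappa_3\asymp N^{-2}$, and $t/2\le t'\le2t$ if $c_0$ is small.

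**Step (I): the numerator.** We show that
$$
\Delta:=\mathbb E\big[\log|W-t'|-\log|W|\big]\ge c\,(t+Nt^2),\tag{S.5}
$$
with $c$ independent of $c_0$.

Frullani's formula states that $\log|x/y|=\int_0^\infty(\cos sy-\cos sx)\,ds/s$, and its partial integrals are bounded by $2|\log|x/y||$. Let $\varphi$ be the characteristic function of $W$ given the design. By dominated convergence, the conditional version of $\Delta$ is
$$
\int_0^\infty\operatorname{Re}\big\{\varphi(s)(1-e^{-ist'})\big\}\frac{ds}s .
$$
Since $|\varphi(s)|\le\exp(-\underline v|w|^2s^2/2)$, this is at most $Ct\sqrt{m_0}$ in absolute value. Irregular designs thus contribute $o(t)$.

On a regular design, let $\kappa_2\asymp1/N$ be the conditional variance of $W$. Taylor expansion of $\log\varphi$ for $s\le N^{0.6}$, together with the preceding bound on $|\varphi|$ for larger $s$, gives
$$
\varphi(s)=e^{-\kappa_2s^2/2}\big(1-i\kappa_3s^3/6\big)+O\big(N^{-1}e^{-cs^2/N}\big).
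$$
The remainder contributes $O(tN^{-1/2})$. The main term contributes
$$
\int_0^\infty e^{-\kappa_2s^2/2}\Big\{\frac{1-\cos st'}s+\frac{\kappa_3s^2}{6}\sin st'\Big\}ds\ \ge\ cNt^2+ct-CNt^3 .
$$
For the first summand we restricted to $s\le\sqrt N$. For the second we used $\sin x\ge x-x^3/6$. Since $t\to0$, (S.5) follows.

**Step (II): the logarithmic identity.** Let $\Lambda=(2\beta+2)\log n$, and let $[x]$ denote $x$ clipped to $[-\Lambda,\Lambda]$. Put $Z=(\hat\theta-\theta)/\vartheta$. Under both laws, $Z$ has a bounded density and a bounded second moment. Hence $\mathbb P[|\log|Z||>x]\le Ce^{-x}$.

Outside an event of probability at most $2\mathcal E+Ce^{-\Lambda/2}$, both $|\log|Z||$ and $|\log|T||$ are at most $\Lambda/2$. In that case $[\log|Z|]=[\log|T|]+[\log V]$. Integration by parts also gives
$$
\big|\mathbb E[\log|T|]-\mathbb E[\log|G|]\big|\le2\Lambda\mathcal E .
$$
The function $\vartheta$ is the same under both laws, so $\Delta=\mathbb E_1\log|Z|-\mathbb E_0\log|Z|$. Therefore
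$$
\Delta\le\big|\mathbb E_1[\log V]-\mathbb E_0[\log V]\big|+C\Lambda\big(\mathcal E+n^{-\beta-1}\big).
$$

**Step (III): the denominator.** Adding independent noise cannot increase $\chi^2$-divergence. For one observation, the divergence of $F_1$ from $F_0$ is thus at most
$$
\mathbb E\big[e^{\mu_1(X)^2/\underline v}-1\big]\le Ch_1t^2 .
$$
Since $nh_1t^2\le1$, the divergence for the whole sample is at most $Cnh_1t^2$.

We also have $|[\log V]|\le2\Lambda\min\{1,|V-1|\}$. By Cauchy–Schwarz and the definition of $h_*$,
$$
\big|\mathbb E_1[\log V]-\mathbb E_0[\log V]\big|\le C\Lambda\varsigma t\sqrt{nh_1}\le C\sqrt{c_0}\,t .
$$
Choose $c_0$ so that this is at most $\Delta/2$. Since $h_*\ge(n\log^2n)^{-1}$, we have $\Lambda n^{-\beta-1}=o(t)$. Thus $\mathcal E\ge c(t+Nt^2)/\log n$, which is the stated bound.

The two special cases follow from $\varsigma\le1$ and from $\varsigma^2\le C/N$. ∎

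### S.3. Proof of Theorem 3

Fix $0<z_1<z_2$, and let $\mathcal E_2$ be the coverage error over these two values. Fix a design density and choose $\sigma_0^2\in(\underline vK(0),\bar vK(1))$. For $\sigma$ near $\sigma_0$, Gaussian errors with
$$
v(x)=\sigma^2/K(\min\{|x|/h,1\})
$$
are admissible. For these errors $\hat\alpha$ is generalized least squares. Given the design, and for any $\mu$, it is independent of the local residuals and hence of $V$.

**Step (I): two levels force $V$ toward one.** When $\mu=0$, we have $\mathbb P[|T|\le z]=\mathbb EH(zV)$. Define
$$
\Upsilon(x)=\frac{H(z_1x)-H(z_1)}{2z_1\phi(z_1)}-\frac{H(z_2x)-H(z_2)}{2z_2\phi(z_2)},\qquad x\ge0.
$$
Its derivative $e^{-z_1^2(x^2-1)/2}-e^{-z_2^2(x^2-1)/2}$ has the sign of $x-1$. Also $\Upsilon(1)=0$ and $\Upsilon''(1)>0$. Hence $\Upsilon(x)\ge c\min\{1,(x-1)^2\}$, and so
$$
\mathbb E\min\{1,(V-1)^2\}\le C\mathcal E_2 .
$$

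**Step (II): the term $N^{-1}$.** Compare $\sigma_0$ with $\sigma_1=\sigma_0(1+N^{-1/2})$. The two laws of the design and the local responses have Kullback–Leibler divergence $O(1)$. They therefore share a common component of mass at least $c$.

The corresponding ratios satisfy $V_0=(1+N^{-1/2})V_1$. So for every sample,
$$
\min\{1,(V_0-1)^2\}+\min\{1,(V_1-1)^2\}\ge c/N .
$$
Integrating over the common component and applying Step (I) gives $\mathcal E_2\ge c/N$.

**Step (III): squared bias.** We may assume that $\mathcal E_2$ is below a small constant. Let $\mathbb P_0$ be the law with $\sigma=\sigma_0$ and $\mu=0$. By Step (I), $\mathbb P_0[1/2\le V\le2]\ge1/2$.

Take (S.3) with $h_1=c_0h$, and let $\mathbb P_\pm$ have regression functions $\pm\mu_1$. Put $\mathsf b=t'/(h^\nu\vartheta)$ and $H_{\mathsf b}(x)=\mathbb P[|G+\mathsf b|\le x]$, with $\mathsf b$ held fixed. Independence gives
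$$
\mathbb P_\pm[|T|\le z_1]=\mathbb E_\pm H_{\mathsf b}(z_1V).
$$
Always $H_{\mathsf b}\le H$. Under (S.4) we have $\mathsf b\asymp t\sqrt N\le1$, and then $H-H_{\mathsf b}\ge cNt^2$ on $[z_1/2,2z_1]$. Hence
$$
\mathbb E_0(H-H_{\mathsf b})(z_1V)\ge cNt^2,
$$
with $c$ independent of $c_0$.

Given the design, let $u^2=\sum_i\mu_1(X_i)^2/v(X_i)$. By sufficiency, the $L^1$ distance between $\mathbb P_0$ and $(\mathbb P_++\mathbb P_-)/2$ is
$$
\big\|\tfrac12\phi(\cdot-u)+\tfrac12\phi(\cdot+u)-\phi\big\|_1\le\tfrac12u^2\|\phi''\|_1 .
$$
Its expectation is at most $Cc_0Nt^2$. Thus $2\mathcal E_2\ge(c-Cc_0)Nt^2$. For small $c_0$, this gives $\mathcal E_2\ge c\min\{1,Nh^{2\beta}\}$.

The last inequality of the theorem follows by considering $h$ below and above $n^{-1/(\beta+1)}$. ∎

### S.4. Proof of Corollary 1

The upper bounds on $\gamma_\star$ are Theorems 2 and 3.

Under (2), take $1<\gamma<q/2-1$ and $h=n^{-\gamma/(\beta+\gamma)}$. Then $N^{-\gamma}=h^\beta\ge Nh^{2\beta}$, so Theorem 1 gives $\mathcal E=O(n^{-\beta\gamma/(\beta+\gamma)})$. Let $\gamma\uparrow q/2-1$, or take $\gamma=3$ when $q>8$.

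In the remaining case of (i), apply Remark S.1 with $h=n^{-1/(\beta+1)}$ and let $\gamma\uparrow1$. ∎

### S.5. Lemmas

**Lemma S.1.** *Let $\mathsf f$ range over probability densities on $\mathcal U$ with values in $[c,C]$, and let $v$ range over measurable functions with values in $[\underline v,\bar v]$. Put $M_{g,0}=\int g\mathsf f$ and $M_{g,2}=\int gv\mathsf f$. Any finite list of these moments ranges over a compact set, on which $\Gamma$ is positive definite and $\sigma^2>0$. Under (2), there is a $d$ such that $(a_0,\dots,a_d)$ never vanishes.*

*Proof.* The pairs $(\mathsf f,v\mathsf f)$ form a weak-* compact subset of $L^\infty\times L^\infty$, and the moments are continuous on it. This gives compactness. Positivity of $\Gamma$ and $\sigma^2$ follows from the lower bounds on $\mathsf f$ and $v$.

If no $d$ works, compactness yields a pair with $a_j=0$ for all $j\ge0$. Write $\ell=K\mathsf P$ and $\mathsf Q=r'\Gamma^{-1}\int rK\ell v\mathsf f$. Both $\mathsf P$ and $\mathsf Q$ are polynomials of degree at most $p$, and $\mathsf P\ne0$. Since $a_j=\int u^j(v\ell-\mathsf Q)\mathsf f$, we obtain
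$$
vK\mathsf P=\mathsf Q\qquad\text{almost everywhere on }\mathcal U .
$$
If $\lambda>1$, the nonzero polynomial $\mathsf Q$ vanishes on an interval, which is impossible.

Let $\lambda=1$. Let $\pi=\sum_j\pi_ju^j$ be a polynomial whose roots are simple and are exactly the sign changes of $\mathsf P$ inside $\mathcal X$. Choose its sign so that $\pi\mathsf P\ge0$ on $\mathcal X$, and set coefficients outside its range to zero. For every polynomial $\varpi$ of degree at most $p$, we have $\int K\mathsf P\varpi\mathsf f=\varpi^{(\nu)}(0)$.

- *Interior case.* If $\deg\pi\le p-2$, take $\varpi=\pi\cdot(x+yu)^2$. This shows that $\pi_\nu x^2+2\pi_{\nu-1}xy+\pi_{\nu-2}y^2$ is positive definite. That contradicts Newton's inequality $\pi_{\nu-1}^2\ge\pi_\nu\pi_{\nu-2}$ for real-rooted polynomials. So $\deg\pi\ge p-1$.
- *Boundary case.* If $\deg\pi\le p-1$, taking $\varpi=\pi$ and $\varpi=u\pi$ gives $\pi_\nu>0$ and $\pi_{\nu-1}>0$. But a polynomial with only positive roots has alternating coefficients. So $\deg\pi=p$.

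The ratio $\mathsf Q/\mathsf P=vK$ is bounded, so each root of $\pi$ is a root of $\mathsf Q$. After cancellation, the ratio is constant in the boundary case. In the interior case it is a bounded quotient of polynomials of degree at most one, hence continuous and monotone. In either case, its value at some $u\in\mathcal X$ with $|u|=1$ is at least its value at zero.

By continuity, $\underline vK\le\mathsf Q/\mathsf P\le\bar vK$ throughout $\mathcal X$. Thus $\underline vK(0)\le\bar vK(1)$, contradicting (2). ∎

The next lemma validates the formal expansion, in the manner of Bhattacharya and Ghosh [2]. A separate proof is needed because the law changes with $n$, and $\xi$ may have degenerate or lattice coordinates.

**Lemma S.2.** *In the setting of Step (I) of Section S.1, for every $A>0$ there is a $J$ such that*
$$
\sup_x\Big|\mathbb P[T_k\le x]-\sum_{j\le J}\rho^j\int_{-\infty}^xP_j(-\partial_y,b)\,\phi(y-b_0)\,dy\Big|=O(m^{-A}).
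$$

*Proof.* Choose $J$ with $3\delta(J+1)/4\ge A+1$. The summands of $\xi$ are bounded by $C\rho$, and $\mathbb E|\xi|^2\le C$. By Bernstein's inequality, each moment of $\xi$ is bounded and
$$
\mathbb P[|\xi|>\log m]\le Ce^{-c\log^2m}.\tag{S.6}
$$
On the complementary event, Taylor's theorem gives $|T_k-T^*|\le C\rho^{J+1}\log^Cm$, where $T^*=\sum_{j\le J}\rho^j\Pi_j$. The proposed expansion has a bounded derivative, so it suffices to treat $T^*$.

Let $e(t)$ be the difference between $\mathbb Ee^{itT^*}$ and $e^{itb_0-t^2/2}\sum_{j\le J}\rho^jP_j(it,b)$. Esseen's smoothing inequality [7, XVI.3] bounds the error by
$$
C\int_{|t|\le m^A}\frac{|e(t)|}{|t|}\,dt+Cm^{-A}.
$$
Since $|e(t)|\le C|t|$, it is enough to show that $e(t)=O(m^{-A-1})$ for $|t|\le m^A$.

*Low frequencies: $|t|\le m^{\delta/4}$.* The cumulant generating function of $\xi$ is analytic and bounded by $C|s|^2$ for complex $|s|\le c/\rho$. By Cauchy's estimates and (A.2), on the unit polydisc around $it\mathbf z$ it equals
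$$
\sum_{j\le J}\rho^j\mathcal K_j+O\big(\rho^{J+1}(1+|t|)^{J+3}\big).
$$
On that polydisc it differs from $\mathcal K_0$ by $O(\rho(1+|t|)^3)=o(1)$, and $|e^{\mathcal K_0}|\le Ce^{-t^2/4}$. Hence $\mathbb Ee^{s'\xi}$ agrees there with the order-$J$ truncation of $e^{\mathcal K(s)}$ up to $O(\rho^{J+1})$. By Cauchy's formula, the same holds for each derivative at $it\mathbf z$.

Now expand $\exp\{it(T^*-Z-b_0)\}$ to order $J$. The expected remainder is $O(|t\rho|^{J+1})$. For any polynomial $\Pi$,
$$
\mathbb E\big[\Pi(\xi)e^{itZ}\big]=\Pi(\partial_s)\,\mathbb Ee^{s'\xi}\big|_{s=it\mathbf z}.
$$
Comparison with (A.3) gives $e(t)=O(\{\rho(1+|t|)\}^{J+1})=O(m^{-A-1})$.

*High frequencies: $m^{\delta/4}<|t|\le m^A$.* The formal transform is negligible here, so we bound $\mathbb Ee^{itT^*}$.

Fix $y_0$ so that the box $\mathcal B=[0,1]\times[-y_0,y_0]$ has probability at least $c$. Condition on which observations lie in $\mathcal B$ and on the values of all the others. The observations in $\mathcal B$ are then i.i.d. with a bounded density.

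Let $\zeta$ be $m^{-1/2}$ times the centered sum, over these observations, of all nonconstant monomials in $(U_i,Y_i)$ up to a sufficiently large fixed degree. Then
$$
\xi=\xi^\circ+\mathsf B\zeta,
$$
where $\xi^\circ$ is conditionally fixed and $\mathsf B$ is a bounded matrix. The vector $\mathsf B'\mathbf z$ lists the coefficients of the polynomial $y\ell(u)/\sigma$ on $\mathcal B$, so $|\mathsf B'\mathbf z|\ge c$.

By (S.6) and Hoeffding's inequality, we may assume that $|\xi^\circ|\le C\log m$ and that at least $cm$ observations lie in $\mathcal B$. Lemma S.3 then bounds the conditional characteristic function of $\zeta$ by $\exp(-c\min\{|s|^2,m\})$.

Add to $\zeta$ an independent standard Gaussian vector multiplied by $m^{-2A-2}$. This changes $\mathbb Ee^{itT^*}$ by $O(m^{-A-1})$. By Fourier inversion, the new vector has a density whose derivatives of each order are bounded uniformly in $m$. Insert a smooth cutoff, equal to one for $|\zeta|\le2\log m$ and zero for $|\zeta|\ge4\log m$. This costs another $O(m^{-A-1})$.

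On the support of the cutoff, every derivative of $T^*-Z-b_0$ in $\zeta$ is $O(\rho\log^Cm)=o(1)$. The derivative of $T^*$ in the direction $\mathsf B'\mathbf z$ is therefore at least $c$, and its higher derivatives are bounded. Integrating by parts $j$ times in that direction bounds the integral by $C_j|t|^{-j}\log^Cm$. Taking $j$ large completes the proof. ∎

**Lemma S.3.** *Let $\mathbf x$ be a fixed vector of distinct nonconstant monomials in $(U,Y)$. If $(U,Y)$ has a density bounded by $C$ on a fixed box $\mathcal B$, then $\varphi(s)=\mathbb Ee^{is'\mathbf x}$ satisfies $|\varphi(s)|\le1-c\min\{1,|s|^2\}$.*

*Proof.* The van der Corput bound for polynomials [16, Proposition 2.1] implies that $I(s)=\int_{\mathcal B}e^{is'\mathbf x}\,du\,dy$ tends to zero as $|s|\to\infty$. Put $x=s'\mathbf x-\arg\varphi(s)$. For a fixed large integer $j_0$ and all $|s|\ge1$,
$$
\mathbb E\Big|\sum_{j=1}^{j_0}e^{ijx}\Big|^2\le C\sum_{j,j'\le j_0}|I((j-j')s)|\le j_0^2/2 .
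$$
Since $1-\cos jx\le j^2(1-\cos x)$, the left side is at least $j_0^2-j_0^4(1-|\varphi(s)|)$. This proves the claim for $|s|\ge1$.

The same cosine inequality gives $1-|\varphi(js)|\le j^2(1-|\varphi(s)|)$. For $0<|s|<1$, take $j=\lceil1/|s|\rceil$. ∎

## References

[1] Armstrong, T. B. and Kolesár, M. (2020). Simple and honest confidence intervals in nonparametric regression. *Quantitative Economics* 11, 1–39.

[2] Bhattacharya, R. N. and Ghosh, J. K. (1978). On the validity of the formal Edgeworth expansion. *Ann. Statist.* 6, 434–451.

[3] Calonico, S., Cattaneo, M. D. and Farrell, M. H. (2018). On the effect of bias estimation on coverage accuracy in nonparametric inference. *J. Amer. Statist. Assoc.* 113, 767–779.

[4] Calonico, S., Cattaneo, M. D. and Farrell, M. H. (2022). Coverage error optimal confidence intervals for local polynomial regression. *Bernoulli* 28, 2998–3022. arXiv:1808.01398.

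[5] Cavaliere, G., Gonçalves, S., Nielsen, M. Ø. and Zanelli, E. (2025). Improved inference for nonparametric regression and regression-discontinuity designs. arXiv:2512.00566.

[6] Cordeiro, G. M. and Ferrari, S. L. P. (1991). A modified score test statistic having chi-squared distribution to order $n^{-1}$. *Biometrika* 78, 573–582.

[7] Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

[8] Hall, P. (1983). Inverting an Edgeworth expansion. *Ann. Statist.* 11, 569–576.

[9] Hall, P. and Jing, B.-Y. (1995). Uniform coverage bounds for confidence intervals and Berry–Esseen theorems for Edgeworth expansion. *Ann. Statist.* 23, 363–375.

[10] Hall, P. and Martin, M. A. (1988). On bootstrap resampling and iteration. *Biometrika* 75, 661–671.

[11] Hausman, J. A. (1978). Specification tests in econometrics. *Econometrica* 46, 1251–1271.

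[12] Jirak, M. and Wu, W. B. (2026). Uniform and nonuniform Berry–Esseen bounds for Studentized sums and U-statistics under weak dependence. arXiv:2612.09246.

[13] Kauermann, G. and Carroll, R. J. (2001). A note on the efficiency of sandwich covariance matrix estimation. *J. Amer. Statist. Assoc.* 96, 1387–1396.

[14] Lee, D. S., McCrary, J., Moreira, M. J. and Porter, J. (2022). Valid $t$-ratio inference for IV. *Amer. Econ. Rev.* 112, 3260–3290.

[15] Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18, 4335–4358.

[16] Stein, E. M. and Wainger, S. (2001). Oscillatory integrals related to Carleson's theorem. *Math. Res. Lett.* 8, 789–800.
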